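# Total Effects without the Density Quotient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighting estimators of total effects on non-Cartesian domains require the density quotient $\iota$, and hence the marginal densities. Their central limit theorems also require square-integrable weighted terms. We determine how far these requirements can be removed for bounded models. We replace the derangement with a random permutation weighted by the joint density. For uniform inputs, this is a uniformly chosen permutation that keeps every point feasible. The estimator uses $2n$ model runs, $n^2$ evaluations of the unnormalized joint density and no marginals. It satisfies a central limit theorem whenever $\mathbb E[\iota^{1/2}]<\infty$, which holds for independent continuous features conditioned on any set of positive probability. Its asymptotic variance is at most twice that of Jansen's estimator with exact conditional sampling. In contrast, there are such constraints under which the convergence exponent of the derange-and-reweight estimator is at most $1/3+\delta$, for any $\delta>0$.

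We then prove a matching lower bound. Suppose $\mathbb E[\iota^\alpha]\le K$, with $0<\alpha<1$ and $K\ge3$. Among procedures that use $n$ input draws and a bounded number of evaluations of the joint density and the model, the minimax error is of order $\min\{1,n^{-1/2}+Kn^{-\alpha}\}$. Up to a logarithm, the lower bound persists for uniform inputs.

**Keywords** Total Effects; Constrained Features; Restricted Permutations; Minimax Rates

## 1 Introduction

Analysts often need to know how much a model relies on each of its features. Total effects [Homma and Saltelli, 1996] answer this question through the output variance that remains once all other features are fixed. For independent features, one can permute a column of the input sample and average half the squared changes in the output [Jansen, 1999]. Under dependence, the permuted points no longer follow the input distribution [Hooker et al., 2021]. Under constraints, they may leave the domain of the model altogether.

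Several remedies are available. Kucherenko et al. [2017] use rejection sampling and quadrature, and Hirono and Goda [2026] run coupled Markov chains on the conditional distributions. Borgonovo, Plischke and Prieur [2024] only recombine the coordinates of one input sample. They weight each recombined point by the density quotient, which is the joint density divided by the product of two marginals. Their shift and derangement estimators need $n(d+1)$ model runs for $d$ features and obey central limit theorems under moment conditions.

Two difficulties remain. First, the marginals are integrals over sections of the domain, and they can be hard to obtain even when feasibility is easy to check. Second, the moment conditions can fail because of the geometry of the constraint alone. We ask what can be achieved with the joint density only, and whether anything is necessarily lost.

We work with bounded models and take three steps. First, we show that independent continuous features conditioned on an arbitrary set always have $\mathbb E[\iota^{1/2}]<\infty$, although the derangement estimator can lose the Monte Carlo rate on such a set. Second, we remove the weights and draw the permutation with probability proportional to the likelihood of the permuted sample. We prove a finite-sample error bound and, under this half moment, a central limit theorem. Third, we show that the error bound is minimax optimal over the classes $\mathbb E[\iota^\alpha]\le K$, with $0<\alpha<1$ and $K\ge 3$, when the joint density is a black box. At a fixed small accuracy, the required sample size is of order $K^{1/\alpha}$. With the quotient, order $K^{1/(2\alpha)}$ suffices.

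The permutation law is not new. Berrett et al. [2020] use it to test conditional independence, and they note its exchangeability and its invariance to the marginal factors. Its uniform version is studied by Diaconis et al. [2001]. Harchaoui et al. [2020] prove a central limit theorem for linear statistics averaged over this law, assuming a square-integrable quotient and a spectral gap. Han and Niles-Weed [2024] and Liang and Han [2025] obtain related approximations by product measures in terms of a $\chi^2$ capacity. Constraints can defeat these assumptions: in Example 2 below the $\chi^2$ information is infinite and there is no spectral gap.

## 2 Total Effects and the Density Quotient

### 2.1 Setting

Let $X=(X_1,\dots,X_d)$ have density $f$, and let $Y=g(X)$. **Throughout, $g$ is measurable and $|g|\le1$.** Fix a nonempty proper subset $u$ of the features. Write $U=X_u$ and $V=X_{-u}$, with laws $\mu,\nu$ and densities $f_u,f_{-u}$. The total effect and the density quotient are

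$$\tau=\mathbb E\big[\mathbb V[Y|V]\big],\qquad \iota(s,t)=\frac{f(s,t)}{f_u(s)f_{-u}(t)}.$$

Without arguments, $\iota$ denotes $\iota(U,V)$ with $(U,V)\sim f$. In particular, $\mathbb E[\iota]$ is the second moment of the weight of a recombined point.

Let $X^i=(U_i,V_i)$, $i=1,\dots,n$, be independent copies of $X$. For a derangement $\pi_n$, the estimator of Borgonovo et al. [2024] is

$$\hat\tau^D_n=\frac1{2n}\sum_{i=1}^n\iota(U_{\pi_n(i)},V_i)\big(g(U_i,V_i)-g(U_{\pi_n(i)},V_i)\big)^2 .\tag{1}$$

Their shift estimator is a special case. Their mix-and-reweight estimator is the $U$-statistic that averages the same terms over all ordered pairs.

### 2.2 Moments under Constraints

Constraints leave one moment of the quotient finite, whatever their shape.

**Proposition 1.** *If $f(s,t)\le Mp_1(s)p_2(t)$ for probability densities $p_1,p_2$, then $\mathbb E[\iota^{1/2}]\le\sqrt M$. In particular, if $X$ consists of independent features with densities, conditioned on a measurable set of probability $\rho>0$, then $\mathbb E[\iota^{1/2}]\le\rho^{-1/2}$ for every $u$.*

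This moment is not enough for the estimator in (1).

**Example 2.** Fix $\beta>1$, and partition $[1/2,1)$ into intervals $I_k$ with lengths proportional to $k^{-\beta}$. Let $(U,V)$ be uniform on $\bigcup_k(I_k\cup-I_k)\times I_k$, and let $Y=U$. Then, for every sequence of derangements,

$$\liminf_{n\to\infty}\Pr\Big(\hat\tau_n^D-\tau\ge n^{-\frac{2\beta-1}{4\beta-1}}\Big)>0 .$$

The exponent is below $1/2$, and it tends to $1/3$ as $\beta\downarrow1$.

Both statements are proved in Appendix A.1.

## 3 Total Effects via Feasible Permutations

### 3.1 The Permutation Estimator

**Definition 3.** Given the sample, draw a permutation $\pi$ of $\{1,\dots,n\}$ with probability proportional to $\prod_if(U_{\pi(i)},V_i)$. The *feasible-permutation estimator* is

$$\hat\tau_n=\frac1{2n}\sum_{i=1}^n\big(g(U_i,V_i)-g(U_{\pi(i)},V_i)\big)^2.\tag{2}$$

Fixed points are allowed, so the identity is always available. The model is never run outside its domain, and the normalizing constant of $f$ is not needed. For uniform inputs, the estimator requires only a membership test.

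The estimator is biased in general. Its error is governed by

$$\Delta_n=\sum_{m=1}^n\mathbb E\big[\log(1+\iota/m)\big].$$

**Theorem 4.** *For every density $f$,*

$$\mathbb E|\hat\tau_n-\tau|\le\frac4{\sqrt n}+\frac{40\Delta_n}n .$$

*If $\mathbb E[\iota^\alpha]\le K$ with $0<\alpha<1$, then $\Delta_n\le Kn^{1-\alpha}/(\alpha(1-\alpha))$.*

The proofs for this section are given in Appendices A.2 and A.3.

To describe the limit law, put $h=g-\mathbb E[Y|V]$ and $w=\mathbb V[Y|V]$. Let $\mathcal A$ be the closure in $L^2(f)$ of the sums $a_1(U)+a_2(V)$ with square-integrable terms. Decompose

$$h^2-\tau=a+r,\qquad a\in\mathcal A,\quad r\perp\mathcal A .$$

Let $\sigma_J^2=\mathbb V[\frac12(Y-Y')^2]$, where $Y'$ is an independent replicate of $Y$ given $V$. This is the asymptotic variance of Jansen's estimator when exact conditional sampling is available.

**Theorem 5.** *If $\mathbb E[\iota^{1/2}]<\infty$, then*

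$$\sqrt n(\hat\tau_n-\tau)\longrightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\mathbb E[a^2]+\tfrac12\mathbb E[r^2]+\mathbb E[w^2],$$

*and $\sigma_J^2\le\sigma^2\le2\sigma_J^2$. The empirical variance $\hat\sigma_n^2$ of the $n$ half squared differences in (2) converges in probability to $\sigma_J^2$.*

A normal interval with standard error $(2\hat\sigma_n^2/n)^{1/2}$ therefore has at least its nominal coverage asymptotically. Proposition 1 now yields a statement with no geometric assumption.

**Corollary 6.** *For independent features with densities, conditioned on any measurable set of probability $\rho>0$, the conclusions of Theorem 5 hold and $\mathbb E|\hat\tau_n-\tau|\le84/\sqrt{\rho n}$.*

Table 1 compares the designs. The new estimator keeps the number of model runs linear in $n$, but it evaluates the density more often than the shift estimator.

**Table 1:** Costs of estimating all $d$ single-feature total effects of a bounded model.

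| Design | Function evaluated | Evaluations | Model runs | Sufficient for a central limit theorem |
|---|---|---|---|---|
| Mix-and-reweight | quotient | $dn(n-1)$ | $dn(n-1)+n$ | $\mathbb E[\iota]<\infty$ |
| Shift-and-reweight | quotient | $dn$ | $n(d+1)$ | $\mathbb E[\iota]<\infty$ |
| Feasible permutation | $f$, up to a constant | at most $dn^2$ | $n(d+1)$ | $\mathbb E[\iota^{1/2}]<\infty$ |

### 3.2 A Matrix Scaling Alternative

For uniform inputs, $\pi$ is a uniform perfect matching of a bipartite graph. It can be drawn within total variation distance $\delta$ in time polynomial in $n$ and $\log(1/\delta)$ [Jerrum et al., 2004]. This adds at most $2\delta$ to the bound in Theorem 4. One can also avoid sampling permutations, at the price of a third model run per observation.

For each $m\le n$, let $P^{(m)}$ minimize $\sum_{i,j\le m}P_{ij}\log\big(P_{ij}/f(U_j,V_i)\big)$ over doubly stochastic $m\times m$ matrices. This is the convex problem underlying the matrix scaling of Sinkhorn and Knopp [1967]. Draw $J_m$ and $J'_m$ independently from the last row of $P^{(m)}$. Using a product of differences in the spirit of Owen [2013], set

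$$\hat\tau_n^{\rm Sc}=\frac1n\sum_{m=1}^n\big(g(X^m)-g(U_{J_m},V_m)\big)\big(g(X^m)-g(U_{J'_m},V_m)\big).$$

**Proposition 7.** *For every density $f$, $\mathbb E|\hat\tau_n^{\rm Sc}-\tau|\le10/\sqrt n+120\Delta_n/n$.*

## 4 Lower Bounds

### 4.1 The Minimax Rate

A *quotient-free procedure* receives $X^1,\dots,X^n$, evaluates $f$ and $g$ at points of its choice, and returns an estimate. It may be randomized and adaptive, and its points need not be recombinations of the sample. Its number of evaluations must have a finite bound, which may depend on $n,\alpha,K$ in any way. It has no other access to $f$ or $g$.

Let $\mathcal P(\alpha,K)$ contain all pairs $(f,g)$ on $[0,1]^d$ with $|g|\le1$ and $\mathbb E[\iota^\alpha]\le K$. Define

$$\mathcal R_n(\alpha,K)=\inf_{\hat\tau}\ \sup_{(f,g)\in\mathcal P(\alpha,K)}\mathbb E|\hat\tau-\tau|,$$

where the infimum is over quotient-free procedures.

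**Theorem 8.** *There is an absolute constant $c>0$ such that, for $0<\alpha<1$, $K\ge3$ and $n\ge1$,*

$$c\min\Big\{1,\frac1{\sqrt n}+\frac K{n^\alpha}\Big\}\le\mathcal R_n(\alpha,K)\le\frac{40}{\alpha(1-\alpha)}\min\Big\{1,\frac1{\sqrt n}+\frac K{n^\alpha}\Big\}.$$

*The estimator (2) attains the upper bound without knowing $\alpha$ or $K$.*

The proofs for this section are given in Appendix A.4.

Thus no finite number of additional model runs or density evaluations improves the worst-case order of (2). The obstruction comes from the unknown marginals, which multiply the rows and columns of the matrix $\iota(U_j,V_i)$ by unknown factors. These factors cancel only around cycles of positive entries, and a small sample may contain no such cycle.

The construction for Theorem 8 uses very uneven densities. The exponent is nevertheless the same for uniform inputs.

**Theorem 9.** *Let $0<\alpha<1$ and $K\ge3$. Restrict $\mathcal P(\alpha,K)$ to densities that are uniform on a finite union of boxes. The minimax error of quotient-free procedures is still at least*

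$$c_\alpha\min\Big\{1,\frac1{\sqrt n}+\frac K{(n\log 2n)^\alpha}\Big\},$$

*where $c_\alpha>0$ depends only on $\alpha$.*

The proof adapts the Chebyshev moment matching method that Wu and Yang [2019] use for support size estimation.

### 4.2 Prescribed Designs

Shifts and derangements select their recombined points before seeing the data. Without the quotient, sparse designs of this kind are costly.

**Theorem 10.** *Let $0<\alpha<1$, $K\ge3$ and $Q\ge1$. Suppose that a quotient-free procedure evaluates $f$ only at the sample points and at $(U_j,V_i)$ for at most $Q$ pairs $i\ne j$ fixed in advance. Then its worst-case error over $\mathcal P(\alpha,K)$ is at least $c\min\{1,n^{-1/2}+KQ^{-\alpha/2}\}$, with $c>0$ absolute.*

For fixed $K$ and $\alpha\le1/2$, a rate-optimal prescribed design therefore needs order $n^2$ density evaluations.

### 4.3 The Value of the Quotient

**Proposition 11.** *Let $0<\alpha<1$, $K\ge3$ and $n\ge2$. Truncate the weights of the mix-and-reweight estimator at $(Kn^2)^{1/(1+\alpha)}$. Its mean absolute error over $\mathcal P(\alpha,K)$ is then at most an absolute constant times*

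$$n^{-1/2}+(Kn^{-2\alpha})^{1/(1+\alpha)}.$$

At a fixed small accuracy, order $K^{1/(2\alpha)}$ draws thus suffice with the quotient, whereas order $K^{1/\alpha}$ are necessary without it. For $1/3\le\alpha<1/2$, the rate $n^{-1/2}$ is attainable over $\mathcal P(\alpha,K)$ with the quotient and unattainable without it.

## 5 Final Remarks

For bounded models of independent continuous features conditioned on an arbitrary constraint, the density quotient can be dropped while retaining a central limit theorem and the run count of a pick-and-freeze design. Over the moment classes of Section 4, the resulting estimator has the best possible order of error among quotient-free procedures.

The lower bounds use highly fragmented domains and treat $f$ as a black box. They do not apply to methods that exploit known geometry. For instance, if the unconstrained product law can be sampled and $\rho$ is not too small, rejection along the sections of the domain gives exact conditional draws. Our estimators need only the constrained sample and the joint density.

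The logarithmic gap for uniform inputs remains open, as does the number of density evaluations needed by adaptive designs. We have not optimized the constants or studied numerical performance.

## A Proofs

### A.1 Proofs for Section 2

*Proof of Proposition 1.* By the Cauchy–Schwarz inequality,

$$\mathbb E[\iota^{1/2}]=\iint\frac{f^{3/2}}{\sqrt{f_uf_{-u}}}\le\sqrt M\Big(\iint\frac{fp_1}{f_u}\Big)^{1/2}\Big(\iint\frac{fp_2}{f_{-u}}\Big)^{1/2}\le\sqrt M .$$

For a conditioned product law, take $M=1/\rho$. $\square$

*Proof of the claim in Example 2.* Block $k$ has probability $p_k\propto k^{-2\beta}$, and the quotient equals $1/p_k$ on it. Write $n\hat\tau_n^D=\sum_iD_i$, so that $D_i\ge0$ and $\mathbb E D_i=\tau$. A recombined point lies in block $k$ with probability $p_k^2$. In that case $D_i\le2/p_k$, and $D_i\ge1/(2p_k)$ with conditional probability at least $1/2$. Summing over $k$ gives

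$$\Pr(D_i>x)\asymp x^{-\lambda}\quad(x\ge1),\qquad\lambda=2-\frac1{2\beta}\in(3/2,2).$$

Put $x=n^{1/\lambda}$. Each $D_i$ shares an observation with at most two other terms. Let $\Sigma_i$ be the sum of $\min(D_j,x)$ over the terms that share none with $D_i$. Then $\Sigma_i$ is independent of $D_i$, and

$$\mathbb E\Sigma_i\ge(n-3)\big(\tau-O(x^{1-\lambda})\big)=n\tau-O(x),\qquad\mathbb V[\Sigma_i]=O(nx^{2-\lambda})=O(x^2).$$

Hence $\Pr(\Sigma_i\ge n\tau-Cx)\ge1/2$ for some constant $C$.

Choose $\lceil n/3\rceil$ terms with pairwise disjoint observations. Take $C'\ge C+1$ so large that $z=\lceil n/3\rceil\Pr(D_1>C'x)\le1/2$ for all $n$. The number $z$ stays bounded away from zero. By Bonferroni's inequality, with probability at least $z/2-z^2/2\ge z/4$, some chosen index satisfies both $D_i>C'x$ and $\Sigma_i\ge n\tau-Cx$. Then $\hat\tau_n^D-\tau\ge x/n=n^{-(2\beta-1)/(4\beta-1)}$. $\square$

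### A.2 Two Lemmas on Unordered Samples

Let $S_m=\{U_1,\dots,U_m\}$ be the unordered set of the first $m$ values, which are almost surely distinct. Put

$$\mathcal F_m=\sigma(S_m,U_{m+1},\dots,U_n,V_1,\dots,V_n).$$

These $\sigma$-algebras increase as $m$ decreases. Let $R_m$ be the conditional law of $U_m$ given $\mathcal F_m$. Its conditional law given only $(S_m,V_m)$ is

$$q_m(U_j)=\frac{\iota(U_j,V_m)}{m\bar\iota_m},\qquad\bar\iota_m=\frac1m\sum_{j\le m}\iota(U_j,V_m).$$

For a function $\varphi(s,t)$, write $R_m\varphi$ and $q_m\varphi$ for the corresponding averages of $\varphi(\cdot,V_m)$. Also write $\bar\varphi(V)=\mathbb E[\varphi(X)|V]$.

**Lemma 12.** *If $|\varphi|\le1$, then $\sum_{m\le n}\mathbb E\big[(R_m\varphi-\bar\varphi(V_m))^2\big]\le40\Delta_n$.*

*Proof.* We reveal the matching one row at a time, as in the entropy argument of Radhakrishnan [1997]. We may assume $\Delta_n<\infty$. Put

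$$\delta_m=\mathbb E\log(1+\iota/m),\qquad Z_n=\frac1{n!}\sum_\pi\prod_i\iota(U_{\pi(i)},V_i).$$

Since $\mathbb E[\bar\iota_m|X^m]\le1+\iota(X^m)/m$, Jensen's inequality gives the first of the bounds

$$\mathbb E\log\bar\iota_m\le\delta_m,\qquad\mathbb E[1/\bar\iota_m]\le1,\qquad\mathbb E[1/Z_n]\le1.\tag{3}$$

For the second, $(U_1,\dots,U_m,V_m)$ has density $\iota(U_m,V_m)$ relative to $\mu^{\otimes m}\otimes\nu$. When integrating a symmetric function of the $U_j$, we may replace this density by its symmetrization $\bar\iota_m$. The third bound follows in the same way, because $Z_n$ is the symmetrization of $\prod_i\iota(X^i)$.

The product $\prod_mR_m(U_m)$ is the conditional probability of the observed ordering given $\mathcal F_n$. It equals $\prod_m\iota(X^m)/(n!Z_n)$. Therefore

$$\prod_{m\le n}\frac{R_m(U_m)}{q_m(U_m)}=\frac1{Z_n}\prod_{m\le n}\bar\iota_m .$$

The logarithm of each factor on the left is integrable, since both conditional laws have at most $m$ atoms. Taking logarithms and expectations, and using (3), we obtain

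$$\sum_{m\le n}\mathbb E\,\mathrm{KL}(R_m\|q_m)\le\Delta_n.\tag{4}$$

Pinsker's inequality then gives $\sum_m\mathbb E(R_m\varphi-q_m\varphi)^2\le2\Delta_n$.

Next put $\psi=\varphi-\bar\varphi$ and $e=q_m\psi$. Let $e_0$ be the same weighted average with $U_m$ omitted, and set $e_0=0$ if all remaining weights vanish. It depends only on $U_1,\dots,U_{m-1},V_m$, so $\mathbb E[\psi(X^m)e_0]=0$. Moreover, $e-e_0=q_m(U_m)(\psi(X^m)-e_0)$, and both $|\psi|$ and $|\psi(X^m)-e_0|$ are at most $2$. Since $e$ is a conditional expectation of $\psi(X^m)$,

$$\mathbb E[e^2]=\mathbb E[\psi(X^m)(e-e_0)]\le4\,\mathbb E[q_m(U_m)].$$

The function $\log x+1/x-1$ is nonnegative, and it is at least $1-\log2$ for $x\le1/2$. By (3), $\Pr(\bar\iota_m\le1/2)\le\delta_m/(1-\log2)$. On the complementary event,

$$q_m(U_m)\le\min\{1,2\iota(X^m)/m\}\le\frac{\log(1+\iota(X^m)/m)}{\log(3/2)}.$$

Thus $\mathbb E[q_m(U_m)]\le6\delta_m$ and $\mathbb E[e^2]\le24\delta_m$. The lemma follows from Minkowski's inequality, because $(\sqrt2+\sqrt{24})^2<40$. $\square$

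The second lemma shows that the two unordered marginal samples asymptotically carry information only about the additive part of a sum. Harchaoui et al. [2020] obtain a first-order expansion of this kind under the assumptions recalled in Section 1. The use of cycles to recognize additive functions is classical [Borwein and Lewis, 1992].

**Lemma 13.** *Let $f$ be any density, and let $r\in L^2(f)$ be orthogonal to $\mathcal A$. Then*

$$T_m=\mathbb E\Big[m^{-1/2}\sum_{i\le m}r(X^i)\,\Big|\,S_m,\{V_1,\dots,V_m\}\Big]\longrightarrow0\quad\text{in }L^2 .$$

*Proof.* The variable $T_m$ is centered and symmetric in the observations, and $\|T_m\|_2\le\|r\|_2$. Put $\omega_m(X^1)=\sqrt m\,\mathbb E[T_m|X^1]$, so that $\|T_m\|_2^2=\mathbb E[r\omega_m]$. By the Hoeffding decomposition, the order-$l$ kernel of $T_m$ has norm at most $\binom ml^{-1/2}\|r\|_2$. Hence $\|\omega_m\|_2\le\|r\|_2$ and, for fixed $k$,

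$$\sqrt m\,\mathbb E[T_m|X^1,\dots,X^k]=\sum_{i\le k}\omega_m(X^i)+O_{L^2}(m^{-1/2}).$$

The left side depends only on $S_k$ and $\{V_1,\dots,V_k\}$. Closed subspaces of $L^2$ are weakly closed, so every weak limit point $\omega$ of $(\omega_m)$ has the following property:

$(*)$ For every $k$, the sum $\sum_{i\le k}\omega(X^i)$ is almost surely a function of $S_k$ and $\{V_1,\dots,V_k\}$.

It suffices to prove $\mathbb E[r\omega]=0$. All elements of $\mathcal A$ satisfy $(*)$ and are orthogonal to $r$. After subtracting a projection, we may therefore assume $\omega\perp\mathcal A$. We show that then $\omega=0$.

Consider the stationary chain $\tilde U_0,\tilde V_1,\tilde U_1,\tilde V_2,\dots$ that draws alternately from the two conditional laws of $f$. Put

$$W_k=\sum_{i=1}^k\big(\omega(\tilde U_{i-1},\tilde V_i)-\omega(\tilde U_i,\tilde V_i)\big).$$

Both conditional means of $\omega$ vanish. Thus $W_k$ is a sum of $2k$ martingale differences, each distributed as $\pm\omega(X)$, and $\mathbb E W_k^2=2k\|\omega\|_2^2$. The family $W_k^2/k$ is uniformly integrable. Indeed, truncation splits each increment into a bounded martingale difference and one of arbitrarily small $L^2$ norm, and the sum of the bounded parts has fourth moment $O(k^2)$.

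Let $p_k$ be the density of $(\tilde U_0,\tilde U_k)$ relative to $\mu\otimes\mu$. Draw endpoints from $\mu\otimes\mu$ restricted to $\{p_kp_l>0\}$, and join them by conditionally independent bridges of the chain of lengths $k$ and $l$. The bridges form a cycle through $k+l$ values of $U$ and $k+l$ values of $V$, whose joint law is absolutely continuous. The alternate edges of the cycle give two pairings of these values, both with positive density. By $(*)$, the two pairings have the same sum of $\omega$. Equivalently, the two bridges have the same alternating sum.

Independent variables that are almost surely equal are constant. Taking $l=k$, we find $W_k=\Phi_k(\tilde U_0,\tilde U_k)$ for some function $\Phi_k$. For general $l$, we find $\Phi_k=\Phi_l$ almost everywhere on $\{p_kp_l>0\}$. Hence a single finite measurable function $\Phi$ satisfies $W_k=\Phi(\tilde U_0,\tilde U_k)$ for all $k$.

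If $(\tilde U_0,\tilde V_1)$ had law $\mu\otimes\nu$, then $(\tilde U_0,\tilde U_k)$ would have law $\mu\otimes\mu$. Changing measure in this first step gives, for all $x,\lambda>0$,

$$\Pr(|W_k|>x)\le\Pr(\iota>\lambda)+\lambda\,(\mu\otimes\mu)(|\Phi|>x).$$

So $(W_k)$ is tight, and $W_k^2/k\to0$ in probability. Uniform integrability now gives $2\|\omega\|_2^2=\mathbb E W_k^2/k\to0$. $\square$

### A.3 Proofs for Section 3

*Proof of Theorem 4.* Put $U'_i=U_{\pi(i)}$, and use primes for quantities computed from the permuted sample. Given $\mathcal F_n$, the vectors $(U_i)$ and $(U_i')$ are independent orderings of $S_n$ with the same law [Berrett et al., 2020]. Indeed, each ordering has probability proportional to its likelihood, and the law used to draw $(U_i')$ depends only on $\mathcal F_n$. In particular, the pairs $(U_i',V_i)$ are again independent with density $f$.

Write $h_m=h(X^m)$ and $h_m'=h(U'_m,V_m)$. Then

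$$\hat\tau_n=\frac1{2n}\sum_mh_m^2+\frac1{2n}\sum_mh_m'^2-\frac1n\sum_mh_mh_m'.\tag{5}$$

Since $\mathbb E h^4\le4\mathbb Eh^2\le4$, the first two terms together differ from $\tau$ by at most $2/\sqrt n$ in $L^1$.

Let $\mathcal G_m=\mathcal F_m\vee\mathcal F'_m$. Given $\mathcal G_m$, the variables $U_m$ and $U_m'$ are independent, with laws $R_m$ and $R_m'$. Put $\xi_m=R_mh=R_mg-\bar g(V_m)$. Read from $m=n$ down to $1$, the variables $h_mh_m'-\xi_m\xi_m'$ are martingale differences with second moments at most $4$. Their average therefore has $L^1$ norm at most $2/\sqrt n$. Finally, Lemma 12 gives

$$\sum_m\mathbb E|\xi_m\xi_m'|\le\sum_m\mathbb E\xi_m^2\le40\Delta_n.\tag{6}$$

The bound on $\Delta_n$ follows from $\log(1+x)\le x^\alpha/\alpha$. $\square$

*Proof of Theorem 5.* We have $\log(1+x)\le\sqrt x$. Dominated convergence gives $\sqrt m\,\delta_m\to0$, so $\Delta_n=o(\sqrt n)$. Conditional expectations are contractions, so truncation extends Lemma 12 to

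$$\frac1n\sum_m\|R_m\varphi-\bar\varphi(V_m)\|_p^p\to0\qquad(\varphi\in L^p(f),\ p=1,2).\tag{7}$$

The sum $\sum_ma(X^m)$ is $\mathcal F_n$-measurable, being an $L^2$ limit of such sums for additive functions. It is therefore unchanged by the permutation, and (5) becomes

$$n(\hat\tau_n-\tau)=\sum_ma(X^m)+\sum_m\zeta_m,\qquad\zeta_m=\tfrac12(r_m+r_m')-h_mh_m'.\tag{8}$$

With $\eta_m=R_mr$, we have $\mathbb E[\zeta_m|\mathcal G_m]=\frac12(\eta_m+\eta_m')-\xi_m\xi_m'$.

We first show that these conditional means are negligible. Let $\mathcal H_m$ be generated by $S_m$, the unordered set $\{V_1,\dots,V_m\}$, and $X^{m+1},\dots,X^n$. These $\sigma$-algebras also increase as $m$ decreases. The variable $\eta_m$ is symmetric in $V_1,\dots,V_{m-1}$, so it is $\mathcal H_{m-1}$-measurable. By exchangeability, $\mathbb E[\eta_m|\mathcal H_m]=T_m/\sqrt m$. Orthogonality of martingale differences, (7) and Lemma 13 give

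$$\Big\|\sum_m\eta_m\Big\|_2\le\Big(\sum_m\mathbb E\eta_m^2\Big)^{1/2}+\sum_m\frac{\|T_m\|_2}{\sqrt m}=o(\sqrt n).$$

Together with (6), this yields $\sum_m\mathbb E[\zeta_m|\mathcal G_m]=o_P(\sqrt n)$. The sum of the squares of these conditional means is $o_P(n)$, by (6) and (7).

Next, $\zeta_m^2$ is a finite sum of products $\varphi_1(U_m,V_m)\varphi_2(U_m',V_m)$. In each product, either both factors are in $L^2$, or one is in $L^1$ and the other is constant. By (7) and the law of large numbers, the average of $(R_m\varphi_1)(R'_m\varphi_2)$ converges in probability to $\mathbb E[\bar\varphi_1\bar\varphi_2]$. Since $\bar r=\bar h=0$,

$$\frac1n\sum_m\mathbb V[\zeta_m|\mathcal G_m]\longrightarrow\sigma_0^2=\tfrac12\mathbb E[r^2]+\mathbb E[w^2]\quad\text{in probability}.$$

The variables $\zeta_m^2$ are uniformly integrable, which gives the conditional Lindeberg condition. A martingale difference array satisfying these two conditions has the limit $\mathcal N(0,\sigma_0^2)$ [Hall and Heyde, 1980, Corollary 3.1]. We apply this result under the conditional laws given $\mathcal F_n$, along subsequences on which its hypotheses hold almost surely. It follows that

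$$\mathbb E\Big[\exp\Big(\mathrm i\theta n^{-1/2}\sum_m\zeta_m\Big)\Big|\mathcal F_n\Big]\longrightarrow e^{-\theta^2\sigma_0^2/2}\quad\text{in probability}.$$

The first sum in (8) is $\mathcal F_n$-measurable and obeys the ordinary central limit theorem. This proves the limit law, with $\sigma^2=\mathbb E[a^2]+\sigma_0^2$.

Expanding a fourth power gives

$$\sigma_J^2=\tfrac12\mathbb E h^4+\tfrac32\mathbb E w^2-\tau^2=\tfrac12\big(\mathbb Ea^2+\mathbb Er^2+\mathbb V[w]\big)+\mathbb Ew^2 .$$

Because $\mathbb E[a|V]=w-\tau$, we have $0\le\mathbb V[w]\le\mathbb Ea^2$. This proves both variance inequalities.

Finally, apply the product argument above to $(h_m-h_m')^4/4$. Its conditional means average to $\sigma_J^2+\tau^2$ in probability, and its deviations from them are bounded martingale differences. Hence $\hat\sigma_n^2\to\sigma_J^2$. $\square$

*Proof of Corollary 6.* Combine Proposition 1 with Theorems 4 and 5, using $\Delta_n\le2\sqrt n\,\mathbb E[\iota^{1/2}]$. $\square$

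*Proof of Proposition 7.* The minimizer $P^{(m)}$ exists because the identity has finite cost, and it is unique by strict convexity. It is therefore equivariant under permutations of rows and columns. In particular, its last row, viewed as a law $\hat R_m$ on $S_m$, is $\mathcal F_m$-measurable.

Let $q^{(i)}$ be the law on $S_m$ proportional to $\iota(\cdot,V_i)$. On doubly stochastic matrices, the objective differs by a constant from $\sum_{i\le m}\mathrm{KL}(P_{i\cdot}\|q^{(i)})$. The conditional laws of $U_1,\dots,U_m$ given $\mathcal F_m$ form one such matrix. Optimality and exchangeability of the rows give

$$\mathbb E\,\mathrm{KL}(\hat R_m\|q_m)\le\mathbb E\,\mathrm{KL}(R_m\|q_m).$$

Thus (4), and with it Lemma 12, holds for $\hat R_m$.

Put $\hat\xi_m=\hat R_mh$, and subtract $h_m^2$ from the $m$th summand of the estimator. The difference is bounded by $8$ in absolute value. Given $\mathcal F_m$ and the values drawn at steps larger than $m$, it has mean $\hat\xi_m^2-2\xi_m\hat\xi_m$. These means contribute at most $120\Delta_n/n$ to the error. The martingale part contributes at most $8/\sqrt n$, and the average of the $h_m^2$ contributes at most $2/\sqrt n$. $\square$

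### A.4 Proofs for Section 4

We first reduce the problem to finite tables. A *table* consists of a probability mass function $p(s,t)$ on a finite product set, positive weights $A(s)$ and $B(t)$, and values $\gamma(s,t)\in[-1,1]$. Its total effect and its quotient are defined from $(p,\gamma)$. For independent draws $(s_i,t_i)$ from $p$, the *table data* are the two $n\times n$ matrices

$$\frac{p(s_j,t_i)}{A(s_j)B(t_i)}\qquad\text{and}\qquad\gamma(s_j,t_i).\tag{9}$$

**Lemma 14.** *Fix a quotient-free procedure, $\delta>0$, and two priors on tables of bounded size, with weights bounded above and away from zero. Each table can be realized as a random pair $(f,g)$ on $[0,1]^d$, with the same total effect and the same law of $\iota$, so that the following holds. A single rule that sees only (9) reproduces the output of the procedure, except on an event of probability at most $\delta$ under either prior.*

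*For a prescribed design, the rule needs only the diagonal and the prescribed entries of the first matrix. If $p/(AB)$ takes only the values $0$ and $1$, then $f$ is uniform on a finite union of boxes.*

*Proof.* Use one coordinate in $u$ and one outside $u$, and let all others be independent and uniform. Split each of the two axes into $N$ equal cells. Fix $H>0$, and assign to each $s$ a set of length $HA(s)/N$, made of whole cells and at most one partial cell. Choose all cells uniformly without replacement. Do the same for each $t$ on the other axis, using $B$. On the product of the sets assigned to $s$ and $t$, put

$$f=\frac{N^2}{H^2}\frac{p(s,t)}{A(s)B(t)},\qquad g=\gamma(s,t),$$

and put $f=g=0$ elsewhere. This preserves $\tau$ and the law of $\iota$.

For large $H$, the sample falls in distinct whole cells on each axis with probability at least $1-\delta/2$. On that event, its positions are uniform subject to being in distinct cells, and they are independent of the table and the draws. The rule generates such positions itself. It answers an evaluation from (9) when both coordinates lie in sampled cells, and it answers zero otherwise.

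An answer can be wrong only if a coordinate lies in an assigned but unsampled cell. Given the simulated run, these cells are uniformly placed among the remaining ones. Their number and the number of evaluations are bounded independently of $N$. A union bound makes the probability of a wrong answer smaller than $\delta/2$ for large $N$. $\square$

We use the following standard testing argument. Suppose that the table data under the two priors are within total variation distance $1/2$. Suppose also that, with probability at least $0.9$ under each prior, the table satisfies the moment bound and its total effect lies in an interval associated with that prior. If the two intervals are a distance $D$ apart, then Lemma 14 shows that the worst-case error is at least an absolute constant times $D$. Indeed, a smaller error would let us distinguish the priors by choosing the interval nearest to the estimate.

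*The term $n^{-1/2}$.* Let $s$ be a fair sign, and let $t$ be an independent Bernoulli variable with parameter $1/2$ or $1/2+1/(4\sqrt n)$. Take $A$ and $B$ equal to the marginal probabilities, and take $\gamma(s,t)=st$. Then $p/(AB)=\iota=1$, and $\tau$ is the Bernoulli parameter. The Kullback–Leibler divergence between the two samples is at most $1/4$. This gives a lower bound of order $n^{-1/2}$ in each of Theorems 8, 9 and 10.

*Proof of Theorem 10.* Set

$$\varepsilon=\min\Big\{\frac12,\frac{K-1}{(8\sqrt Q)^{\alpha}}\Big\},\qquad\kappa=\frac1{4\varepsilon\sqrt Q}.$$

Since $K\ge3$, we have $\kappa\le1$. The indices range over $\{0,1,\dots,k\}$. For $s,t\ge1$, draw independent Bernoulli variables $e_{st}$ with mean $\kappa$, and independent fair signs $\gamma(s,t)$ and $\chi_t$. For $\theta\in\{0,1/2\}$, distribute mass $\varepsilon$ over these pairs in proportion to

$$v_{st}=e_{st}\big(1+\theta\chi_t\gamma(s,t)\big).$$

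On the event that all $v_{st}$ vanish, whose probability tends to zero with $k$, use any fixed table. Put $p(0,0)=1-\varepsilon$, and put $\gamma=0$ when either index is zero. Let $A(0)=B(0)=1$. Let all other $\log A(s)$ and $\log B(t)$ be independent and uniform on $[0,\Gamma]$. We take $k$ large first, and then $\Gamma$ large.

By Hoeffding's inequality, with probability tending to one as $k\to\infty$, all row and column sums of $v$ equal $k\kappa(1+o(1))$. Likewise, the conditional mean of $\gamma$ given $t\ge1$ equals $\theta\chi_t+o(1)$, uniformly in $t$. On this event,

$$\tau=\varepsilon(1-\theta^2)+o(1).$$

Moreover, the quotient is at most $2/(\varepsilon\kappa)=8\sqrt Q$ on nonzero indices. Hence

$$\mathbb E[\iota^\alpha]\le(1-\varepsilon)^{1-\alpha}+\varepsilon(8\sqrt Q)^\alpha\le K .$$

Call a draw *active* if its indices are nonzero, which happens with probability $\varepsilon$. Condition on the set of active draws. Relative to the prior and to uniformly drawn indices, the joint law of the table and these draws has density $\prod_iv_{s_it_i}/\bar v$, where $\bar v$ is the average entry of $v$ and the product is over active draws. As $k\to\infty$, $\bar v\to\kappa$ in probability and repeated indices become negligible. By Scheffé's lemma, we may therefore use distinct indices and the density $\prod_iv_{s_it_i}/\kappa$, at a cost $o(1)$ in total variation.

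Averaging over the signs $\chi_{t_i}$ removes $\theta$ from this density. Under either prior, the active draws thus have the following limiting description. The values $\gamma(s_j,t_i)$ are independent fair signs. The diagonal indicators $e_{s_it_i}$ equal one. The off-diagonal indicators are independent Bernoulli variables with mean $\kappa$, independent of the signs.

It remains to treat the sizes of the observed positive entries between active draws. Regard these entries as edges of a bipartite graph on rows and columns. If this graph has a cycle, contracting the diagonal edges produces a cycle in the design multigraph, which has one edge for each prescribed pair. Every vertex of that cycle is active, and every edge is positive.

The symmetric adjacency matrix of the design multigraph has entries at most $2$, so its squared Frobenius norm is at most $4Q$. Bounding traces of its powers by this norm, we see that it has at most $(2\sqrt Q)^l/(2l)$ cycles of length $l\ge2$. The limiting probability of an observed cycle is therefore at most

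$$\sum_{l\ge2}\frac{(2\sqrt Q\,\varepsilon\kappa)^l}{2l}=\sum_{l\ge2}\frac{2^{-l}}{2l}\le\frac18 .$$

If the graph is a forest, we can solve $\log p(s_j,t_i)=x_j+y_i$ along its edges, with $x_j$ and $y_i$ bounded independently of $\Gamma$. The logarithms of the observed entries are then

$$-(\log A(s_j)-x_j)-(\log B(t_i)-y_i).$$

A bounded shift changes a uniform law on $[0,\Gamma]$ by $O(1/\Gamma)$ in total variation. Up to an error vanishing with $\Gamma$, these entries therefore have a law that depends only on the graph.

The data under the two priors are thus within total variation distance $1/8+o(1)$, while their total effects differ by $\varepsilon/4+o(1)$. Since $\varepsilon\ge\frac1{12}\min\{1,KQ^{-\alpha/2}\}$, the testing argument completes the proof. $\square$

*Proof of Theorem 8.* The upper bound follows from Theorem 4 and $|\hat\tau_n-\tau|\le2$. For the lower bound, take $Q=n^2$ in the preceding proof and reveal all of (9). Lemma 14 then applies to every quotient-free procedure, including adaptive ones. $\square$

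*Proof of Theorem 9.* By the $n^{-1/2}$ bound, it suffices to consider $n$ larger than a constant depending on $\alpha$. Let $L=\lceil2\log n\rceil$. Let $z_0,\dots,z_L$ be the extremal points of the degree-$L$ Chebyshev polynomial, mapped affinely to $[1/(20L),L/20]$. Let $\ell_j$ be the Lagrange weights for evaluation at zero, so that

$$\sum_j\ell_jz_j^m=\mathbb 1\{m=0\}\qquad(0\le m\le L).$$

The weights alternate in sign, as do the values of the Chebyshev polynomial at the nodes. Hence $C_L=\sum_j|\ell_j|$ is the absolute value of the mapped polynomial at zero:

$$C_L=\cosh\Big(L\log\frac{L+1}{L-1}\Big)<5 .$$

Let $(\lambda,\chi)$ take the value $(z_j,\operatorname{sign}\ell_j)$ with probability proportional to $|\ell_j|/z_j$. Then

$$\mathbb E[\chi\lambda]=\mathbb E[\lambda]/C_L,\qquad\mathbb E[\chi\lambda^m]=0\quad(2\le m\le L+1).\tag{10}$$

Put $\varepsilon=\min\{1,(K-1)(80nL)^{-\alpha}\}$ and $b_*=\lceil\varepsilon n/\mathbb E\lambda\rceil$. Draw independent copies $(\lambda_b,\chi_b)$ for $1\le b\le b_*$. Set $\lambda_0=2n$ and $\Lambda=\sum_{b\ge0}\lambda_b$.

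The table is block diagonal. Block $b$ has size $k\times k$ and carries mass $\lambda_b/\Lambda$, spread uniformly. Its weights are $A=B=\sqrt{\lambda_b/\Lambda}/k$, so $p/(AB)$ takes only the values $0$ and $1$. Put $\gamma=0$ on block $0$ and outside the blocks.

Under prior $\theta\in\{-1,1\}$, call block $b\ge1$ *rough* if $\theta\chi_b=1$, and *flat* otherwise. On a rough block, the values $\gamma(s,t)$ are independent fair signs. On a flat block, they are independent fair signs indexed by $t$ only. As $k\to\infty$, the total effect converges in probability to the total mass of the rough blocks.

We have $\varepsilon n/L\to\infty$, uniformly in $K$. The sums $\sum_{b\ge1}\lambda_b$ and $\sum_{b\ge1}\chi_b\lambda_b$ have variances $O(\varepsilon nL)$. By Chebyshev's inequality and (10), they equal $\varepsilon n(1+o_P(1))$ and $\varepsilon n(1/C_L+o_P(1))$, respectively. Taking $k$ sufficiently large for each $n$, we obtain

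$$\tau=\frac{\varepsilon(1+\theta/C_L)}{2(2+\varepsilon)}+o_P(\varepsilon).$$

The two centers are at least $\varepsilon/15$ apart. With probability tending to one, $\Lambda\le4n$ and the blocks $b\ge1$ have total mass at most $\varepsilon$. Their quotients are then $\Lambda/\lambda_b\le80nL$, so $\mathbb E[\iota^\alpha]\le1+\varepsilon(80nL)^\alpha\le K$.

To compare the data, draw a Poisson number $N_b$ of points from each block, with mean $\lambda_b$. With probability tending to one there are at least $n$ points. Ordering them at random and keeping the first $n$ gives the required sample.

The table data can be simulated from the counts $N_b$ and the types of the blocks with $N_b\ge2$. This is because a block visited once shows one fair sign under either type. For a single block, (10) bounds the total variation distance between the two laws of this information by

$$\sum_{j\ge2}\frac{|\mathbb E[\chi e^{-\lambda}\lambda^j]|}{j!}\le\sum_{m\ge L+2}\frac{\mathbb E(2\lambda)^m}{m!}\le\sum_{m\ge L+2}\Big(\frac e{10}\Big)^m\le e^{-L}.$$

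The blocks are independent and $b_*\le20nL+1$. The total distance is therefore at most $(20nL+1)/n^2$, which tends to zero. The testing argument gives a lower bound of order $\varepsilon$, as required. $\square$

*Proof of Proposition 11.* With truncation level $\lambda$, the kernel lies between $0$ and $2\min\{\iota(U_j,V_i),\lambda\}$. Its bias is at most $2\Pr(\iota>\lambda)\le2K\lambda^{-\alpha}$. Its conditional expectation given either observation is at most $2$, because the quotient integrates to one against either marginal. Its second moment is at most $4\mathbb E\min(\iota,\lambda)\le4K\lambda^{1-\alpha}$.

The variance formula for $U$-statistics of order two [Hoeffding, 1948] now bounds the error by an absolute constant times

$$n^{-1/2}+K\lambda^{-\alpha}+\sqrt{K\lambda^{1-\alpha}}/n .$$

For $\lambda=(Kn^2)^{1/(1+\alpha)}$, the last two terms both equal $(Kn^{-2\alpha})^{1/(1+\alpha)}$. $\square$
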